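# A Short Convergence Proof for the Nonmonotone Alternating Direction Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Using a single induction, we reprove the convergence theorem of Li, Yin, Jiang and Zhang for NADA, the subproblem solver in the total variation code TVAL3. As in their work, the objective is bounded below, has a uniformly Lipschitz gradient in one block of variables, and is minimized exactly in the other, while the search directions are gradient-related. The proof needs no lemmas, no analysis of rejected steps and no case distinctions. It shows that the partial gradients tend to zero whenever the accumulated weights $Q_k$ of the line search are bounded. This includes the case $\eta_{\max}<1$, which the original proof tacitly assumes. We also show that the restriction cannot be removed: for every sequence of weights with unbounded $Q_k$, the conclusion fails for some objective satisfying the assumptions.

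## 1 Introduction

### 1.1 A Class of Two-Block Minimization Problems

In this paper, we revisit the convergence analysis of a method for problems of the form

$$\min_{x,y}\ \phi(x,y), \tag{1}$$

where $\phi:\mathbb{R}^{n_1}\times\mathbb{R}^{n_2}\to\mathbb{R}$ is smooth in $x$ and cheap to minimize in $y$. Neither convexity nor smoothness in $y$ is required. We write $\partial_1\phi$ for the gradient in $x$, $\partial_2\phi$ for the subdifferential in $y$, and $\|\cdot\|$ for the Euclidean norm.

For such problems, Li, Yin, Jiang and Zhang [9] introduced the *Nonmonotone Alternating Direction Algorithm* (NADA). Each iteration performs a nonmonotone line search in $x$, followed by an exact minimization in $y$. Their main theorem [9, Theorem 1] asserts that, under the four assumptions recalled in Section 3, the algorithm is well defined, $0\in\partial_2\phi(x_k,y_k)$, and $\partial_1\phi(x_k,y_k)\to0$. Our purpose is to simplify the proof of that theorem.

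### 1.2 An Example: The Subproblem of TVAL3

The motivating application in [9] is to minimize the total variation $\sum_i\|D_ix\|_p$, with $p\in\{1,2\}$, subject to $Ax=b$. After the splitting $y_i=D_ix$, the augmented Lagrangian is, up to an additive constant,

$$\phi(x,y)=\sum_i\Big(\|y_i\|_p+\frac{\beta}{2}\|D_ix-y_i-\nu_i/\beta\|^2\Big)+\frac{\mu}{2}\|Ax-b-\lambda/\mu\|^2,$$

with fixed multipliers $\nu_i,\lambda$ and penalties $\beta,\mu>0$. This function is nonnegative and strongly convex in $y$. It is quadratic in $x$, with a Hessian that does not depend on $y$. It therefore meets all the conditions imposed on $\phi$ below.

### 1.3 A Brief Overview of Earlier Proofs

Nonmonotone line searches go back to Grippo, Lampariello and Lucidi [6]. NADA uses the variant of Zhang and Hager [12], which compares a trial value with a weighted average $C_k$ of past function values. For smooth objectives, under assumptions analogous to those below, they proved that a subsequence of the gradients tends to zero, and that the whole sequence does so when $\eta_{\max}<1$.

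The proof in [9] adapts theirs in three stages. A first lemma differentiates an auxiliary function to compare $C_k$ with the function values, proves that $C_k$ is monotone, and obtains a step from the classical Armijo theory. A second lemma bounds the step from below by comparing a rejected trial step with a quadratic upper estimate. The final argument derives a decrease of $C_k$ in two cases.

Later analyses of the same line search have shortened parts of this scheme. Sachs and Sachs [11] and Grapiglia and Sachs [5] regard the test as an Armijo condition with an added slack. To recover the full limit along that route, one needs a lemma on the step length and a proof that the slacks are nonnegative and summable.

The shortest treatments of $C_k$ that we know are those of De Marchi [4, Lemmas 4.1–4.3] and of Qian, Tao, Pan and Qi [10, Lemma 2.3], and these are the works closest to ours. They use only that $C_{k+1}$ is a convex combination of $C_k$ and the new function value. In the lemma of [10], sufficient decrease is a hypothesis. In [4], which treats proximal gradient methods under weaker smoothness, the existence and the size of the step are separate results. Kanzow and Lehmann [7, 8] use the averaged rule for composite and upper-$C^2$ objectives.

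We take the convex-combination argument from this literature. We also borrow a classical observation about the monotone gradient method: with a Lipschitz gradient, all steps in a fixed interval are acceptable (Armijo [1]; see also [2, Section 9.3]).

### 1.4 Contributions

Neither of these two devices is new. Our simplification is to run them in one induction, whose only hypothesis is $\phi(x_k,y_k)\le C_k$. The other parts of the earlier arguments then become unnecessary.

- One bound on a directional derivative shows both that the step exists and that it is not small. This replaces the existence lemma, the rejected step, the quadratic estimate and the case distinctions.
- One identity both closes the induction and supplies a telescoping sum. No auxiliary function, monotonicity lemma or slack sequence is needed.

The complete proof is the three paragraphs of the appendix. The only tools it uses are the Cauchy–Schwarz inequality and the mean value theorem.

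We also correct one point in the statement. The algorithm in [9] allows $\eta_{\max}=1$, but the last estimate of its proof, [9, (30)], carries the factor $1-\eta_{\max}$ and then gives no information about the gradients. Theorem 1 below proves the limit for every sequence of weights with bounded $Q_k$, and Theorem 2 gives a counterexample for every other sequence. Thus we prove the theorem of [9] for exactly those sequences of weights for which it is true. We have not seen this converse elsewhere.

## 2 Algorithm Description

### 2.1 The Nonmonotone Line Search

Let $g_k=\partial_1\phi(x_k,y_k)$, and let $d_k$ be a search direction. We call a step $\alpha$ *admissible* if $0<\alpha\le\alpha_{\max}$ and

$$\phi(x_k+\alpha d_k,y_k)\le C_k+\delta\alpha\, g_k^Td_k. \tag{2}$$

Given a new function value $v_{k+1}$ and a weight $\eta_k\in[0,1]$, the reference value is updated by

$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\frac{\eta_kQ_kC_k+v_{k+1}}{Q_{k+1}}. \tag{3}$$

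Since $\eta_kQ_k=Q_{k+1}-1$, the second formula can be written as

$$Q_{k+1}(C_k-C_{k+1})=C_k-v_{k+1}. \tag{4}$$

### 2.2 Algorithm NADA

**Algorithm 1** (NADA [9]).

Fix $0<\delta<1<\rho$, $\alpha_{\max}>0$ and $0\le\eta_{\min}\le\eta_{\max}\le1$. Given $(x_0,y_0)$, put $Q_0=1$ and $C_0=\phi(x_0,y_0)$.

**For** $k=0,1,2,\dots$ **Do**

1. Select a direction $d_k$, for instance $-g_k$, and any trial step $\bar\alpha_k>0$.
2. Let $\alpha_k$ be the largest admissible point of the grid $\{\bar\alpha_k\rho^{\,j}:j\in\mathbb{Z}\}$.
3. Put $x_{k+1}=x_k+\alpha_kd_k$ and $y_{k+1}=\operatorname{argmin}_y\phi(x_{k+1},y)$.
4. Pick $\eta_k\in[\eta_{\min},\eta_{\max}]$ and apply (3) with $v_{k+1}=\phi(x_{k+1},y_k)$.

**End Do**

**Remark 1.** Steps 2 and 4 follow the appendix of [9]. In the main text there, the exponent of $\rho$ has a misprinted sign, and $v_{k+1}$ could also be read as $\phi(x_{k+1},y_{k+1})$. Our proof covers both readings of $v_{k+1}$, because it uses only

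$$\phi(x_{k+1},y_{k+1})\le v_{k+1}\le\phi(x_{k+1},y_k), \tag{5}$$

which holds in either case by Step 3.

**Remark 2.** Since the theorem concerns a limit as $k\to\infty$, we have omitted the stopping test $\|g_k\|\le tol$. It is treated in Corollary 1.

## 3 Convergence Results

### 3.1 Assumptions and Main Result

The following four assumptions are those of [9].

**Assumption 1.** *The function $\phi$ is continuously differentiable in $x$ and subdifferentiable in $y$, and $\phi(x,\cdot)$ has a unique minimizer for every $x$.*

Any of the usual subdifferentials may be used. We need only that it contains $0$ at a global minimizer.

**Assumption 2** (Directions). *There are constants $c_1,c_2>0$ such that, for every $k$,*

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{6}$$

**Assumption 3** (Lipschitz gradient). *There is a constant $L>0$ such that, for all $x,\tilde x,y$,*

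$$\|\partial_1\phi(x,y)-\partial_1\phi(\tilde x,y)\|\le L\|x-\tilde x\|. \tag{7}$$

**Assumption 4** (Lower bound). *There is a constant $M>0$ such that $\phi\ge-M$ everywhere.*

We set

$$a=\min\Big\{\alpha_{\max},\ \frac{(1-\delta)c_1}{Lc_2^2}\Big\},\qquad \tau=\frac{\delta c_1a}{\rho}. \tag{8}$$

**Theorem 1.** *Under Assumptions 1–4, Algorithm 1 is well defined, $0\in\partial_2\phi(x_k,y_k)$ for every $k\ge1$, and*

$$\sum_{k=0}^{\infty}\frac{\|g_k\|^2}{Q_{k+1}}\le\frac{C_0+M}{\tau}. \tag{9}$$

*If $\{Q_k\}$ is bounded, and in particular if $\eta_{\max}<1$, then*

$$\lim_{k\to\infty}\partial_1\phi(x_k,y_k)=0. \tag{10}$$

The proof is given in the appendix. The inclusion starts at $k=1$ because $y_0$ is arbitrary.

### 3.2 Finite Termination

With a positive tolerance, no restriction on the weights is needed.

**Corollary 1.** *Under Assumptions 1–4, for any weights $\eta_k\in[0,1]$ and any $tol>0$, the test $\|g_k\|\le tol$ is met after finitely many iterations.*

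*Proof.* By (3), $Q_{k+1}\le k+2$. If the test were never met, the series in (9) would dominate the divergent series $\sum_k tol^2/(k+2)$. □

## 4 A Counterexample for Unbounded Accumulated Weights

This section is not used in the proof of Theorem 1. It shows that the condition on $Q_k$ cannot be weakened. We prescribe the iterates first and then fit an objective to them by Hermite interpolation, a technique used by Cartis, Gould and Toint [3] for worst-case examples.

**Theorem 2.** *Fix $0<\delta<1<\rho$, $\alpha_{\max}>0$, and weights $\eta_k\in[0,1]$ for which $\{Q_k\}$ is unbounded, for example $\eta_k\equiv1$. Then there is a function $\phi:\mathbb{R}\times\mathbb{R}\to\mathbb{R}$ with the following property. When Algorithm 1 is started at $(0,0)$ with $d_k=-g_k$ and $\bar\alpha_k=\alpha_{\max}$, Assumptions 1–4 hold and no $g_k$ vanishes, but $g_k\not\to0$.*

*Proof.* We may assume $\alpha_{\max}=1$. For any other value, dividing the function constructed below by $\alpha_{\max}$ produces the same iterates.

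*The gradients.* For each $j\ge1$, choose $n$ with $Q_{n+1}\ge4^j+2j$, and put $m_j=n-j$. Since $Q_0=1$ and $Q_{k+1}\le Q_k+1$, we have $m_j\ge j$, and $Q_{k+1}\ge4^j$ whenever $|k-m_j|\le j$. Define

$$s_k=\max_{j\ge1}2^{-|k-m_j|},\qquad k\ge0.$$

Then $0<s_k\le1$ and $1/2\le s_{k+1}/s_k\le2$, and $s_k=1$ for infinitely many $k$. Separating the indices with $|k-m_j|\le j$ from the others, for which we use $Q_{k+1}\ge1$, gives

$$\sum_{k\ge0}\frac{s_k^2}{Q_{k+1}}\le\sum_{j\ge1}\sum_{k\ge0}\frac{4^{-|k-m_j|}}{Q_{k+1}}\le\sum_{j\ge1}\Big(\frac53\,4^{-j}+\frac23\,4^{-j}\Big)<1. \tag{11}$$

*The iterates and values.* Starting from $x_0=v_0=C_0=0$, define

$$x_{k+1}=x_k+s_k,\qquad v_{k+1}=C_k-s_k^2,\qquad C_{k+1}=C_k-\frac{s_k^2}{Q_{k+1}}. \tag{12}$$

Then $x_k$ increases to infinity, and $v_k\ge-2$ by (11). We have $C_0-v_0=0$, and $C_k-v_k=(1-1/Q_k)s_{k-1}^2$ for $k\ge1$. Hence $0\le C_k-v_k\le4s_k^2$ for every $k$, and so

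$$|v_{k+1}-v_k|=|C_k-v_k-s_k^2|\le3s_k^2.$$

*The objective.* Let $p_k$ be the polynomial of degree at most three with

$$p_k(0)=0,\quad p_k'(0)=-1,\quad p_k(1)=\frac{v_{k+1}-v_k}{s_k^2},\quad p_k'(1)=-\frac{s_{k+1}}{s_k}.$$

These four numbers lie in $[-3,3]$, and $p_k$ depends linearly on them. Thus there is a constant $K$, independent of $k$, that bounds $|p_k|$ and $|p_k''|$ on $[0,1]$. Put $f(x)=-s_0x$ for $x<0$, and

$$f(x_k+ts_k)=v_k+s_k^2\,p_k(t),\qquad 0\le t\le1,\quad k\ge0.$$

The pieces join to form a $C^1$ function on $\mathbb{R}$ with $f(x_k)=v_k$ and $f'(x_k)=-s_k$. Moreover $f\ge-2-K$, and $|f''|\le K$ on each piece, so $f'$ is Lipschitz. Therefore $\phi(x,y)=f(x)+y^2$ satisfies Assumptions 1, 3 and 4. Assumption 2 holds with $c_1=c_2=1$.

*The run.* Suppose that the algorithm has reached $(x_k,0)$ with reference value $C_k$, as it has for $k=0$. Then $d_k=s_k$, and

$$\phi(x_k+d_k,0)=C_k-s_k^2\le C_k-\delta s_k^2.$$

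The largest permitted step, $\alpha_k=1$, is therefore accepted. The next iterate is $(x_{k+1},0)$, and by (4) the next reference value is the $C_{k+1}$ of (12). By induction, $g_k=-s_k\ne0$ for all $k$, and $|g_k|=1$ infinitely often. □

The example uses constant trial steps, which the algorithm permits. We make no claim that the limit can fail for convex objectives or for Barzilai–Borwein trial steps. The experiments in [9] use $\eta_k=0.9995$, for which $\{Q_k\}$ is bounded.

## 5 Conclusions

Under Assumptions 1–4, the convergence analysis of NADA reduces to one induction containing one derivative bound and one identity. The non-smooth block affects the estimates only through the fact that updating it does not raise the objective. For a given sequence of weights, the partial gradients tend to zero in every run satisfying the assumptions if and only if $\{Q_k\}$ is bounded.

## References

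[1] L. Armijo, *Minimization of functions having Lipschitz continuous first partial derivatives*, Pacific J. Math., vol. 16, pp. 1–3, 1966.

[2] S. Boyd and L. Vandenberghe, *Convex Optimization*, Cambridge University Press, 2004.

[3] C. Cartis, N. I. M. Gould and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., vol. 20, pp. 2833–2852, 2010.

[4] A. De Marchi, *Proximal gradient methods beyond monotony*, J. Nonsmooth Anal. Optim., vol. 4, article 10290, 2023.

[5] G. N. Grapiglia and E. W. Sachs, *A generalized worst-case complexity analysis for non-monotone line searches*, Numer. Algorithms, vol. 87, pp. 779–796, 2021.

[6] L. Grippo, F. Lampariello and S. Lucidi, *A nonmonotone line search technique for Newton's method*, SIAM J. Numer. Anal., vol. 23, pp. 707–716, 1986.

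[7] C. Kanzow and L. Lehmann, *Convergence of nonmonotone proximal gradient methods under the Kurdyka–Łojasiewicz property without a global Lipschitz assumption*, arXiv:2411.12376, 2024.

[8] C. Kanzow and L. Lehmann, *A nonmonotone descent method for optimization problems defined by upper-$C^2$ functions over submanifolds*, arXiv:2605.26909, 2026.

[9] C. Li, W. Yin, H. Jiang and Y. Zhang, *An efficient augmented Lagrangian method with applications to total variation minimization*, Comput. Optim. Appl., vol. 56, pp. 507–530, 2013. Our numbering and comments refer to the preprint of August 13, 2012.

[10] Y. Qian, T. Tao, S. Pan and H. Qi, *Convergence of ZH-type nonmonotone descent method for Kurdyka–Łojasiewicz optimization problems*, SIAM J. Optim., vol. 35, pp. 1089–1109, 2025. Numbering as in arXiv:2406.05740.

[11] E. W. Sachs and S. M. Sachs, *Nonmonotone line searches for optimization algorithms*, Control and Cybernetics, vol. 40, no. 4, 2011.

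[12] H. Zhang and W. W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM J. Optim., vol. 14, pp. 1043–1056, 2004.

## Appendix: Proof of Theorem 1

*Proof.* We show by induction that the $k$-th iterate exists and satisfies $\phi(x_k,y_k)\le C_k$. This is true for $k=0$; assume it for some $k$. For $0\le t\le a$, it follows from (6)–(8) that

$$\frac{d}{dt}\,\phi(x_k+td_k,y_k)\ \le\ g_k^Td_k+La\|d_k\|^2\ \le\ g_k^Td_k+(1-\delta)c_1\|g_k\|^2\ \le\ \delta\,g_k^Td_k.$$

By the mean value theorem and the induction hypothesis, every step in $(0,a]$ is therefore admissible. The grid has a point in $(a/\rho,a]$ and only finitely many in $(a/\rho,\alpha_{\max}]$. Hence $\alpha_k$ exists, and $\alpha_k>a/\rho$.

Using (4), then (5) with (2), and then (6), we obtain

$$Q_{k+1}(C_k-C_{k+1})\ =\ C_k-v_{k+1}\ \ge\ -\delta\alpha_k\,g_k^Td_k\ \ge\ \tau\|g_k\|^2\ \ge\ 0. \tag{13}$$

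Since $Q_{k+1}\ge1$, this implies $C_k-C_{k+1}\le C_k-v_{k+1}$. Thus $C_{k+1}\ge v_{k+1}\ge\phi(x_{k+1},y_{k+1})$, which completes the induction.

In particular, $C_k\ge-M$ for every $k$. Dividing (13) by $Q_{k+1}$ and summing over $k$ gives (9), and (9) implies (10) when $\{Q_k\}$ is bounded. This is the case if $\eta_{\max}<1$, because (3) gives $Q_k\le1+\eta_{\max}+\dots+\eta_{\max}^k$. Finally, for $k\ge1$ the point $y_k$ minimizes $\phi(x_k,\cdot)$, so $0\in\partial_2\phi(x_k,y_k)$. □
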